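# Private Identity Testing for Product Distributions with a Sampled Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Kamath, McMillan, Ullman and Zakynthinou gave differentially private testers that compare a product distribution $P$ on $\{0,1\}^d$ with a known reference $Q$. We determine how far such guarantees extend when $Q$ is an arbitrary product distribution seen only through a sample. Given $n$ samples from $P$ and $m\ge n$ samples from $Q$, an $\varepsilon$-differentially private tester can distinguish $P=Q$ from $d_{\rm TV}(P,Q)\ge\alpha$ with probability $2/3$ exactly when $n$ is at least of order

$$\frac{D^{1/2}}{\alpha^2}+\frac{d^{1/2}}{\alpha\varepsilon^{1/2}}+\frac{D^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon},\qquad D=\max\Big\{d,\frac{d^3}{m^2}\Big\}.$$

This holds up to universal constants, for $\varepsilon\le1/2$ and $\alpha$ below a constant. The lower bound allows the reference sample to be public, while the upper bound protects both samples. For $m=n$ we obtain the sample complexity of private closeness testing of product distributions, which contains a new term $d^{3/5}/(\alpha^{4/5}\varepsilon^{2/5})$. Our testers are not computationally efficient. They avoid logarithmic losses by replacing Lipschitz extensions with a smoothing over random subsets of the data.

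## 1 Introduction

An identity test asks whether a population agrees with a reference distribution. The reference is often itself estimated from data, such as a control group or a public panel. When the records are sensitive and the test must be differentially private [DMNS06], two costs arise: one for privacy and one for uncertainty about the reference. This paper determines how they interact for Boolean product distributions.

Canonne, Kamath, McMillan, Ullman and Zakynthinou [CKM+20] initiated the study of private identity testing for this class. They treated two kinds of known reference, and in both the two costs appear not to interact.

1. A *balanced* reference has all marginals bounded away from $0$ and $1$. Their reduction to uniformity testing [CKM+20, Section 5] can be run with one sample from $Q$ for each sample from $P$. A description of $Q$ is therefore not needed.
2. An *extreme* reference has all marginals within $O(1/d)$ of constant. They relate this case to testing univariate distributions on $[d]$ [CKM+20, Section 6]. There, the terms of the sample complexity that involve $\varepsilon$ are the same whether the reference is known [ASZ18] or sampled [Zha21].

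We show that the costs do interact for general product distributions. The cause is coordinates of bias about $1/m$, which lie between the two cases above.

### 1.1 Background: Testing Against a Sampled Reference

Let $P,Q$ be unknown product distributions on $\{0,1\}^d$. An *$(n,m,\alpha)$-tester* receives independent samples $X\sim P^n$ and $Y\sim Q^m$. With probability at least $2/3$, it must accept if $P=Q$ and reject if $d_{\rm TV}(P,Q)\ge\alpha$.

The tester is *$\varepsilon$-DP* if it protects every record of $X$ and of $Y$. It is *$\varepsilon$-DP with a public reference* if it protects every record of $X$ for each fixed $Y$. In both cases privacy must hold on all inputs. We assume $m\ge n$, which loses no generality when both samples are private.

### 1.2 Our Results

Throughout, $\varepsilon\in(0,1/2]$ and $\alpha\in(0,\alpha_0]$, for a small absolute constant $\alpha_0$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge1$, $m\ge n\ge1$, $D=\max\{d,d^3/m^2\}$, and*

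$$n^*=\underbrace{\frac{D^{1/2}}{\alpha^2}}_{\text{without privacy}}+\underbrace{\frac{d^{1/2}}{\alpha\varepsilon^{1/2}}+\frac{D^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}}_{\text{cost of privacy}}.$$

*If $n\le cn^*$, no $(n,m,\alpha)$-tester is $\varepsilon$-DP, even with a public reference. If $n\ge Cn^*$, there is an $\varepsilon$-DP $(n,m,\alpha)$-tester.*

#### 1.2.1 Equal Sample Sizes

Setting $m=n$ and solving for $n$ gives the following.

**Corollary 1.2.** *The sample complexity of $\varepsilon$-DP closeness testing of product distributions on $\{0,1\}^d$ is*

$$\Theta\left(\frac{d^{1/2}}{\alpha^2}+\frac{d^{3/4}}{\alpha}+\frac{d^{3/5}}{\alpha^{4/5}\varepsilon^{2/5}}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}\right).$$

The term $d^{1/2}/(\alpha\varepsilon^{1/2})$ drops out because it is a geometric mean of the third and fourth terms, with weights $5/8$ and $3/8$. The first two terms form the non-private sample complexity $n_0$ [CDKS17]. Privacy costs only a constant factor exactly when $\varepsilon=\Omega(n_0^{-1/2})$.

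The third term is new. For constant $\alpha$ and $\varepsilon=d^{-1/2}$, the lower bounds of [CDKS17, CKM+20, Nar22] give $d^{3/4}$, and sample-and-aggregate [NRS07] uses $d^{5/4}$ samples. The correct order is $d^{4/5}$.

#### 1.2.2 A Known Reference

If $Q$ is known, we can simulate as many samples from it as we like, so $D=d$.

**Corollary 1.3.** *For every known product distribution $Q$ on $\{0,1\}^d$, identity of a product distribution to $Q$ can be tested under $\varepsilon$-DP with*

$$O\left(\frac{d^{1/2}}{\alpha^2}+\frac{d^{1/2}}{\alpha\varepsilon^{1/2}}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}\right)$$

*samples.*

Thus the worst-case lower bound of [CKM+20, Section 7] cannot be improved by more than a constant factor. The upper bounds of [CKM+20, Nar22] cover only extreme references and, with polylogarithmic losses, balanced ones.

Theorem 1.1 also says how large a reference sample must be to replace knowledge of $Q$. Take $\alpha$ constant, $\varepsilon\ge1/d$, and $n$ a large constant multiple of $\sqrt{d/\varepsilon}$, the bound in Corollary 1.3. The least sufficient $m\ge n$ is then $\Theta(d\varepsilon^{1/2}+d^{3/4}\varepsilon^{-1/4})$. This is not monotone in $\varepsilon$. It has order $d$ at both ends of the range, and order $d^{5/6}$ at $\varepsilon=d^{-1/3}$.

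### 1.3 Techniques

**Hiding the Signal in Decoys.** Our hard instance mixes light coordinates, on which $P$ and $Q$ may differ, with decoy coordinates of bias about $1/m$. Transport inequalities limit the power of private tests when the records are independent under the null. Here the records become independent only after we reveal which coordinates are decoys, and that makes the problem easier.

We get around this by writing the alternative in a second way. In the second description, the light coordinates behave as under the null and the decoys carry the whole signal. The observed data have the same law, and revealing the decoys is now harmless.

**Reducing Sensitivity Without a Logarithm.** The approach of [CKM+20], as corrected in [Nar22], extends a quadratic statistic from a set of typical datasets to a Lipschitz function on all datasets. An extension must agree with the statistic on that set, so it pays for the most influential records. We want to pay only for an average record.

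We therefore give up exact agreement. We let one player delete records to lower the statistic and a second player delete records to raise it, at a fixed price per record. Either player can remove a changed record, so the value of the game has bounded sensitivity. We use a soft version of this game, which is a harmonic mean of arithmetic means.

**One Coordinate at a Time.** Smoothing may move the statistic by much more than the signal. We subtract the value of the smoothed statistic on data with randomized signs, and analyze the difference by restoring the signs one coordinate at a time. The effect of a coordinate is controlled by a distribution over deletions that does not depend on that coordinate. Such deletions rarely disturb it.

Section 4 carries this out for $m\le d$. For $n\gg d$, Section 5 applies the same smoothing to a bounded analogue of a Bayes factor.

### 1.4 Related Work

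Without privacy, identity testing of product distributions was settled in [CDKS17, DP17], and closeness testing in [CDKS17]. Larger alphabets are treated in [BGKV21]. Our statistic in Section 4 is a variant of those in [CDVV14, CDKS17]. Masking light elements with heavy ones goes back to [BFR+00] and was used for product distributions in [CDKS17]. Unequal sample sizes were studied for univariate distributions in [BV15].

Private univariate identity and closeness testing were studied in [CDK17, ADR18, ASZ18], and the optimal closeness bound is in [Zha21, Theorem 7]. Narayanan [Nar22] determined the complexity of private identity testing for Gaussians with known covariance and for balanced product distributions, up to logarithmic factors. We use his lower bound. Kim [Kim26] obtained sharp private two-sample rates for smooth densities, using couplings as in [ASZ18] and a transport inequality for private tests. Lemma 6.2 is an inequality of the same type, derived from [Mar86, BG99].

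Lipschitz extensions were brought to privacy in [BBDS13, KNRS13]. Other methods that control sensitivity by evaluating a function on subsets of the data include [CD20, LRSS25]. Clamped log-likelihood ratios are optimal for private simple hypothesis testing [CKM+19], which motivates the statistic in Section 5. Our comparison with randomized signs is related to private permutation tests [KS23], and the coordinatewise analysis follows the Lindeberg and cavity methods.

## 2 Preliminaries

Logarithms are natural. Our proofs use several tuning constants, fixed in a stated order. Until they are fixed, the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on them.

### 2.1 Differential Privacy

An algorithm is $\varepsilon$-DP if changing one record changes the probability of any output event by a factor of at most $e^\varepsilon$. A statistic has *sensitivity* $\Delta$ if changing one record moves it by at most $\Delta$. Adding ${\rm Lap}(\Delta/\varepsilon)$ noise to such a statistic is $\varepsilon$-DP, and privacy parameters add under composition [DMNS06]. When proving privacy, we may fix any other random choices that do not depend on the data.

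### 2.2 Signed Rows

We view samples as rows and coordinates as columns. Let $p,q$ be the mean vectors of $P,Q$, and put

$$\mu_i=p_i-q_i,\qquad r_i=p_i(1-q_i)+q_i(1-p_i),\qquad\theta_i=\mu_i/r_i,$$

with the convention $0/0=0$.

A *signed row* is a sample from $P$ minus an independent sample from $Q$. Its entries are independent. Entry $i$ is nonzero with probability $r_i$, and is then a sign with mean $\theta_i$.

To *symmetrize* a column, we multiply its entries by independent uniform signs. This replaces $\theta_i$ by $0$ and preserves $r_i$. A *hybrid* of a matrix $Z$ of signed rows is obtained by symmetrizing a fixed set of columns. We write $Z^\circ$ for the hybrid with all columns symmetrized.

### 2.3 Useful Facts

We use the Efron–Stein inequality in the following form. If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th one, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.

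We also use standard sub-Gaussian estimates. If $\sqrt k\,G$ is a centered sum of at most $k$ independent signs, then

$$\mathbb Ee^{\lambda G}\le e^{\lambda^2/2},\qquad\mathbb Ee^{G^2/4}\le\sqrt2,\qquad\log\mathbb Ee^{\lambda(G^2-\mathbb EG^2)}=O(\lambda^2),\tag{1}$$

where the last bound requires $|\lambda|\le1/8$.

**Lemma 2.1.** *If $d_{\rm TV}(P,Q)\ge\alpha$, then for every $\eta>0$,*

$$\sum_i\min\Big\{\frac{\mu_i^2}{r_i+1/d},\ \eta|\mu_i|\Big\}\ge\min\Big\{\frac{\alpha^2}{36},\frac{\eta\alpha}2\Big\}.$$

*In particular, $\sum_i\mu_i^2/(r_i+1/d)\ge\alpha^2/36$.*

*Proof.* Let $I$ be the set of coordinates where the second term attains the minimum. Let $x$ and $y$ be the sums of $\mu_i^2/(r_i+1/d)$ over the coordinates outside $I$ with $r_i\le1/d$ and $r_i>1/d$, respectively.

On the first group, $\sum|\mu_i|\le\sqrt{2x}$ by Cauchy–Schwarz. On the second, use $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$, which is subadditive over coordinates and satisfies $d_{\rm TV}\le H$. Coordinate $i$ contributes at most $\mu_i^2/(p_i+q_i)+\mu_i^2/(2-p_i-q_i)\le2\mu_i^2/r_i$. Hence

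$$\alpha\le\sum_{i\in I}|\mu_i|+\sqrt{2x}+2\sqrt y\le\sum_{i\in I}|\mu_i|+3\sqrt{x+y}.$$

One of the last two terms is at least $\alpha/2$. ∎

**Lemma 2.2.** *Under $\mathbb E_\theta$, let $z\in\{0,\pm1\}^k$ have independent entries with $\mathbb E|z_j|=r$ and $\mathbb Ez_j=\theta r$. Put $\kappa=k\theta^2r$. If $f$ is a function of $z$ and of independent randomness, and is unchanged under $z\mapsto-z$, then*

$$|\mathbb E_\theta f-\mathbb E_0f|\le\kappa e^{\kappa/2}(\mathbb E_0f^2)^{1/2}.$$

*Proof.* We have $\mathbb E_\theta f=\mathbb E_0[f\mathcal L]$, where $\mathcal L=\frac12\prod_j(1+\theta z_j)+\frac12\prod_j(1-\theta z_j)$. Moreover,

$$\mathbb E_0(\mathcal L-1)^2=\tfrac12(1+\theta^2r)^k+\tfrac12(1-\theta^2r)^k-1\le\cosh\kappa-1\le\kappa^2e^\kappa.$$

Apply Cauchy–Schwarz. ∎

## 3 From an Arbitrary Statistic to One of Bounded Sensitivity

Fix a finite set $J$ of row indices and $\rho\in(0,1/2)$. Let $K,K'$ be independent random subsets of $J$, each containing every index independently with probability $\rho$. Let $\xi$ be an optional independent random variable.

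A *state* is a pair $(W,\xi)$ with $W\subseteq J$. Write $\pi$ for the law of $(J\setminus(K\cup K'),\xi)$, and $\pi(f)$ for the expectation of $f$ under $\pi$. For a bounded function $T$ of the state, define

$$\Phi(K)=\mathbb E_{K',\xi}\,e^{T(J\setminus(K\cup K'),\,\xi)},\qquad\operatorname{Sm}(T)=-\log\mathbb E_K\frac1{\Phi(K)}.$$

**Lemma 3.1 (Sensitivity).** *We always have $|\operatorname{Sm}(T)-\operatorname{Sm}(T')|\le\sup|T-T'|$. If for some $j$ the functions $T,T'$ agree on all states with $j\notin W$, then $|\operatorname{Sm}(T)-\operatorname{Sm}(T')|\le2\log(1/\rho)$.*

*Proof.* The operator is monotone and commutes with adding constants, which gives the first claim.

For the second, the quantity $x=\mathbb E_K[1/\Phi(K\cup\{j\})]$ is the same for $T$ and $T'$. Restricting to the event $j\in K'$ gives $\Phi(K)\ge\rho\,\Phi(K\cup\{j\})$, so $\mathbb E[1/\Phi(K)]\le x/\rho$. Restricting to the event $j\in K$ gives $\mathbb E[1/\Phi(K)]\ge\rho x$. ∎

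**Lemma 3.2 (Adding a term).** *Each $T$ determines a distribution $\nu_T$ on states, with $\nu_0=\pi$, such that the following hold.*

*(a) For bounded $t$, the increment $g=\operatorname{Sm}(T+t)-\operatorname{Sm}(T)$ satisfies $e^{\pm g}\le\nu_T(e^{\pm t})$. Consequently, for $x\in\mathbb R$ and $\lambda\ge1$,*

$$e^{\lambda|g-x|}\le\nu_T(e^{\lambda|t-x|}).$$

*(b) If $T$ and $f\ge0$ are random functions and $\mathbb E\,\pi(e^{\pm8T})\le H$, then*

$$\mathbb E\,\nu_T(f)\le\big(H\,\mathbb E\,\pi(f^2)\big)^{1/2}.$$

*Proof.* Define $\nu_T$ by reweighting $K$ in proportion to $1/\Phi(K)$ and then, given $K$, reweighting $(K',\xi)$ in proportion to $e^T$. Then

$$e^{-g}=\mathbb E_{K\sim\nu_T}\frac1{\nu_T(e^t\mid K)}.$$

By Jensen's inequality, this lies between $1/\nu_T(e^t)$ and $\nu_T(e^{-t})$. Applying this to $t-x$ and using Jensen's inequality again proves (a).

For (b), the density of the reweighted law of $(K,K',\xi)$ is

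$$\frac{e^T\,\Phi(K)^{-2}}{\mathbb E_K[1/\Phi(K)]}\le e^T\,\Phi(K)^{-2}\,\pi(e^T).$$

By Hölder's inequality with exponents $4,2,4$, followed by Jensen's inequality, its expected square is at most $H^{1/4}H^{1/2}H^{1/4}=H$. Apply Cauchy–Schwarz. ∎

Finally, for any block of $k$ indices, a union bound gives

$$\pi(W\text{ omits more than }\delta k\text{ indices of the block})\le\big(2(2\rho)^\delta\big)^k.\tag{2}$$

## 4 A Private Tester for Small Samples

Write $\Gamma=n^2\alpha^2/d$ and $v=n\sqrt d/m$.

**Theorem 4.1.** *Let $2\le n\le m\le d$. Algorithm 1 is $\varepsilon$-DP. For a large enough absolute constant $C$, it is an $(n,n+2m,\alpha)$-tester whenever*

$$\Gamma\ge C\Big(v+\frac1\varepsilon\Big(1+\frac{\sqrt{nd}}m\Big)\Big).$$

The algorithm forms $n$ signed rows $Z$. It also forms $m$ *scale rows*, each the entrywise absolute difference of two fresh samples from $Q$. Entry $i$ of a scale row has mean $r_i'=2q_i(1-q_i)$, and

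$$|r_i-r_i'|=|\mu_i(1-2q_i)|\le|\theta_i|r_i.\tag{3}$$

In column $i$, let $S_i$ be the sum of the signed entries. Let $N_i$ and $M_i$ count the nonzero signed entries and nonzero scale entries. Define

$$t_i=\frac{S_i^2-N_i}{N_i+M_i}.$$

Let $J$ index all $n+m$ rows; there is no auxiliary variable $\xi$. Call $W\subseteq J$ *large* if it omits at most a $\delta$ fraction of the rows of each kind. For large $W$, let $t_i(W)$ be $t_i$ computed from the rows in $W$. For other $W$, let $t_i(W)=0$.

We fix constants in this order: $\Lambda$ large, and then $\delta$, $c_0$ and $\rho$ small.

> **Algorithm 1.**
> 1. Set $\beta=c_0\min\{1,m/\sqrt{nd}\}$.
> 2. Set $T(W)=\beta\sum_it_i(W)$ and $F(Z)=\operatorname{Sm}(T)/\beta$. Compute $F(Z^\circ)$ likewise, with the same scale rows.
> 3. Reject if and only if
> $$F(Z)-\min\{F(Z^\circ),2n/\beta\}+{\rm Lap}\Big(\frac{4\log(1/\rho)}{\beta\varepsilon}\Big)>\frac\Gamma{2000}.$$

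**Lemma 4.2 (Privacy).** *Algorithm 1 is $\varepsilon$-DP.*

*Proof.* Each record enters one row, and $T(W)$ reads only the rows in $W$. By Lemma 3.1, $F(Z)$ and $F(Z^\circ)$ each have sensitivity $2\log(1/\rho)/\beta$. ∎

For utility, define

$$b_i=\frac{N_i\mathbf 1\{N_i\ge2\}}{N_i+M_i},\qquad\kappa_i=\theta_i^2N_i,\qquad\sigma_i=\theta_i^2\frac{N_i(N_i-1)}{N_i+M_i},\qquad\Sigma=\sum_i\sigma_i.$$

Given the counts, $\sigma_i$ is the mean of $t_i$. Note that $b_i\le1$ and $b_i\kappa_i/2\le\sigma_i\le b_i\kappa_i$.

**Lemma 4.3 (Counts).** *With probability at least $0.9$, we have $\sum_ib_i^2\le160v^2+4\Sigma$ and, if $d_{\rm TV}(P,Q)\ge\alpha$, also $\Sigma\ge\Gamma/432$.*

*Proof.* We drop the column index. For $\tilde N\sim{\rm Bin}(n-2,r)$ and any function $f$,

$$\mathbb E[N(N-1)f(N)]=n(n-1)r^2\,\mathbb Ef(\tilde N+2).$$

If $|\theta|>1/2$, then $b^2\le4\sigma$. Otherwise $r'\ge r/2$ by (3), and

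$$\mathbb Eb^2\le2n^2r^2\,\mathbb E(M+2)^{-2}\le\frac{2n^2r^2}{(mr')^2}\le\frac{8n^2}{m^2}.$$

Markov's inequality gives the first claim with probability $0.95$.

By Jensen's inequality and $r'\le2r$,

$$\mathbb E\sigma\ge\frac{n(n-1)\mu^2}{2+nr+mr'}\ge\frac{n^2\mu^2}{6d(r+1/d)}.$$

So $\mathbb E\Sigma\ge\Gamma/216$ by Lemma 2.1.

Now let $f=N(N-1)/(N+M)$. Zeroing one nonzero signed entry changes $f$ by at most $2(N-1)/(N+M)$. Zeroing one nonzero scale entry changes it by $f/(N+M-1)$. Efron–Stein gives $\operatorname{Var}f\le5\mathbb Ef$, and hence $\operatorname{Var}\Sigma\le5\mathbb E\Sigma$. Since $\Gamma\ge C$, Chebyshev's inequality gives the second claim with probability $0.95$. ∎

For the rest of the section we condition on counts that satisfy Lemma 4.3. The columns remain independent. Within a column, the two supports are uniformly random and the signs are independent with mean $\theta_i$. Columns with $N_i\le1$ contribute nothing, and we discard them.

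Fix a column and drop its index. Let $\zeta$ be a function of the column and of independent randomness. Call $\zeta$ *negligible* if it is unchanged when all signs in the column are flipped, and

$$\mathbb E_\vartheta\,e^{\Lambda|\zeta|/b}\le6e^{\vartheta^2N}\qquad\text{for }\vartheta\in\{0,\theta\},$$

where $\vartheta$ is the mean of the signs.

**Lemma 4.4.** *If $\zeta$ is negligible, then:*

1. *$\mathbb E_\vartheta\zeta^2=O\big(b^2(1+\vartheta^2N)^2/\Lambda^2\big)$ for $\vartheta\in\{0,\theta\}$;*
2. *$|\mathbb E_\theta\zeta-\mathbb E_0\zeta|=O(\sigma/\Lambda)$;*
3. *if $\mathbb E_0\zeta=0$ and $|\lambda|\le1/2$, then $\log\mathbb E_\theta e^{\lambda\zeta}\le O(|\lambda|\sigma/\Lambda+\lambda^2b^2)$.*

*Proof.* Item 1 follows from $\Pr[\Lambda|\zeta|/b>\vartheta^2N+x]\le6e^{-x}$. Item 2 follows from item 1, directly if $\kappa>1$ and through Lemma 2.2 if $\kappa\le1$.

For item 3 with $\kappa>1$, Jensen's inequality gives $\mathbb E_\theta e^{\lambda\zeta}\le(6e^\kappa)^{|\lambda|b/\Lambda}$. For $\kappa\le1$, combine $e^x\le1+x+x^2e^{|x|}$ with item 2 and the bound $\zeta^2e^{|\zeta|/2}=O(b^2e^{|\zeta|/b})$. ∎

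**Lemma 4.5 (Deleting rows).** *If $\delta$ is small enough in terms of $\Lambda$, then every fixed large $W$ satisfies $\mathbb E_\vartheta e^{\Lambda|t(W)-t|/b}\le5e^{\vartheta^2N}$. In particular, $t(W)-t$ is negligible.*

*Proof.* Put $A=N+M$, $R=|t(W)-t|/b$ and $\gamma=(16\Lambda)^{-2}$. Let $S',N',M'$ be the contributions of the omitted rows, and let $S''=S-S'$. Choose $\delta$ so that $2\delta^\gamma\le e^{-3\Lambda}$. Union bounds give

$$\Pr[M'>\gamma A]\le e^{-3\Lambda A},\qquad\Pr[N'>\gamma N]\le e^{-3\Lambda N}.$$

We have $|t|\le N^2/A$ and $|t(W)|\le N^2/(A-M')\le N$. So $R\le2A$ always, and $R\le3N$ if $M'\le\gamma A$. The outcomes with $M'>\gamma A$ or $N'>\gamma N$ therefore contribute at most $2$ to $\mathbb Ee^{\Lambda R}$.

On the other outcomes, $A/(A-M'-N')\le1+4\gamma$, and so

$$NR\le4\gamma(S''^2+N)+|S^2-S''^2|+\gamma N.$$

Since $|S^2-S''^2|\le\sqrt\gamma\,S''^2+2S'^2/\sqrt\gamma$, this gives

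$$\Lambda R\le\frac18\Big(1+\frac{S''^2}N+\frac{S'^2}{\gamma N}\Big).$$

By (1), a sum $x$ of at most $k$ independent signs of mean $\vartheta$ satisfies $\mathbb Ee^{x^2/(8k)}\le\sqrt2\,e^{\vartheta^2k/4}$. Given the supports, $S'$ and $S''$ are independent. These outcomes thus contribute at most $2e^{1/8}e^{\vartheta^2N/2}\le3e^{\vartheta^2N}$. ∎

**Lemma 4.6 (Exponential moments).** *For every hybrid, every $W$ and every $|\lambda|\le8$,*

$$\log\mathbb Ee^{\lambda T(W)}\le n+13\beta\Sigma.$$

*This remains true if a column is dropped. For $Z$ itself and every large $W$,*

$$\log\mathbb Ee^{-T(W)}\le n-\tfrac38\beta\Sigma.$$

*Proof.* If $W$ is not large then $T(W)=0$, so assume it is large. With $G=(S-\theta N)/\sqrt N$,

$$t-\sigma=b\big(G^2-\mathbb EG^2+2\theta\sqrt N\,G\big).$$

By (1) and Cauchy–Schwarz, $\log\mathbb Ee^{x(t-\sigma)}=O(x^2(b^2+\sigma))$ for small $|x|$. Apply Lemma 4.4(3) to $t(W)-t$ and use Cauchy–Schwarz again. For $\Lambda$ large and $|x|$ below an absolute constant,

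$$\log\mathbb Ee^{xt(W)}\le x\sigma+|x|\sigma/2+O(x^2b^2).$$

For a symmetrized column, the same holds with $0$ in place of $\sigma$.

Take $x=\lambda\beta$ and sum over the columns. By Lemma 4.3, the last terms add up to $O(\beta^2v^2+\beta^2\Sigma)$. This is at most $n+\beta\Sigma/8$ when $c_0$ is small, and both claims follow. ∎

**Lemma 4.7 (Smoothing preserves the signal).** *If $\beta\Sigma\le16n$, then with probability at least $0.95$,*

$$|F(Z)-F(Z^\circ)-\Sigma|\le\Sigma/2+O(v+1).$$

*Proof.* Fix a column $i$ and a hybrid of the other columns. Let $T^{-i}$ and $F^{-i}$ be computed without column $i$. We claim that $\zeta_i=F-F^{-i}-t_i$ is negligible.

It is unchanged when the signs of column $i$ are flipped. Put $\nu=\nu_{T^{-i}}$. Lemma 3.2(a), with $\lambda=\Lambda/(\beta b_i)$, gives

$$e^{\Lambda|\zeta_i|/b_i}\le\nu\big(e^{\Lambda|t_i(W)-t_i|/b_i}\big).$$

The measure $\nu$ is independent of column $i$. By Lemma 4.5, large sets contribute at most $5e^{\vartheta^2N_i}$ in expectation. On other sets, $|t_i(W)-t_i|/b_i=|t_i|/b_i\le n$. By Lemmas 3.2(b) and 4.6, they contribute at most

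$$e^{\Lambda n}\big(e^{209n}\,\pi(W\text{ is not large})\big)^{1/2}.$$

By (2) and $m\ge n$, this is at most $1$ when $\rho$ is small. This proves the claim.

Now pass from $Z^\circ$ to $Z$ one column at a time. Lemma 4.4(2) gives

$$\mathbb EF(Z)-\mathbb EF(Z^\circ)=\Sigma\pm O(\Sigma/\Lambda).$$

For either matrix, Efron–Stein over the columns and Lemma 4.4(1) give

$$\operatorname{Var}F\le2\sum_i(\operatorname{Var}t_i+\mathbb E\zeta_i^2)=O\Big(v^2+\Sigma+\frac{\Sigma^2}{\Lambda^2}\Big).$$

For $\Lambda$ large, Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 4.1.* Privacy is Lemma 4.2. Note that $n\ge\Gamma\ge C$. For large $C$, the term $O(v+1)$ is at most $\Gamma/10^4$. So is the magnitude of the Laplace noise, with probability $0.95$.

**Completeness.** If $P=Q$, then $\Sigma=0$. Lemmas 3.2(a) and 4.6 give $\mathbb Ee^{\beta F(Z^\circ)}\le\mathbb E\pi(e^T)\le e^n$. Hence $F(Z^\circ)\le2n/\beta$ except with probability $e^{-n}$. By Lemma 4.7, the algorithm accepts.

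**Soundness.** Here $\Sigma\ge\Gamma/432$. If $\beta\Sigma\le16n$, the algorithm rejects by Lemma 4.7. Otherwise, Lemmas 3.2(a) and 4.6 and inequality (2) give, for small $\rho$,

$$\mathbb Ee^{-\beta F(Z)}\le\mathbb E\pi(e^{-T})\le e^{-5n}+\pi(W\text{ is not large})\le2e^{-5n}.$$

So $F(Z)\ge3n/\beta$ except with probability $2e^{-2n}$. The statistic before noise is then at least $n/\beta\ge\Gamma$, and the algorithm rejects.

In each case the total failure probability, including that of Lemma 4.3, is below $1/3$. ∎

## 5 A Private Tester for Large Samples

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. If $n\ge Cd$, then Algorithm 2 is $\varepsilon$-DP. It is a $(2n,2n,\alpha)$-tester if, in addition,*

$$\min\{n^{3/2}\alpha^2/\sqrt d,\ n\alpha\}\ge C(\sqrt n+1/\varepsilon).$$

The algorithm has two stages. The first detects distances well above $\eta=\sqrt{d/n}$, using

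$$f=\max_{\text{halfspaces }H}\big|\#\{j\le n:X_j\in H\}-\#\{j\le n:Y_j\in H\}\big|.$$

Halfspaces have VC dimension $d+1$. Hence $\mathbb Ef\le C_0\sqrt{nd}$ when $P=Q$, for an absolute constant $C_0$ [DL01].

We also have $\mathbb Ef\ge n\,d_{\rm TV}(P,Q)$. Indeed, if all marginals lie in $(0,1)$, then $\{x:P(x)>Q(x)\}$ is a halfspace. The general case follows by continuity.

For the second stage, put $a=10^{-4}$. We fix constants in this order: $B$ large, $\delta\le1/16$ small, $L$ large, an integer $C_1$ large, $\rho$ small, and $C$ large. Let $k=C_1d$ and $\ell=L\eta$. Then $n\ell^2=L^2d$, and we may assume $\ell\le10^{-3}$.

Given signed rows $Z_1,\dots,Z_n$ and a batch of scale rows $V_1,\dots,V_k$, we smooth over the scale rows only. Thus $J=[k]$, and we take $\xi\sim\mathcal N(0,I_d)$. Call $W$ *large* if $|W|\ge(1-\delta)k$. Define

$$\hat r_i=\frac{1+\sum_{l\in W}V_{li}}k,\qquad u_i=\frac{a\xi_i}{\sqrt{n\hat r_i}}\mathbf 1\{W\text{ is large}\},\qquad T(W,\xi)=\ell\sum_{j=1}^n\sin\frac{\langle u,Z_j\rangle}\ell.$$

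> **Algorithm 2.**
>
> *Stage 1.* Reject if $f+{\rm Lap}(2/\varepsilon)>C_0\sqrt{nd}+n\alpha/4$.
>
> *Stage 2.*
> 1. Flip every bit of $X$ and $Y$ independently with probability $1/(4d)$.
> 2. Form $2n$ signed rows. Let $Z$ consist of the first $n$, and use the entrywise absolute values of the others as scale rows.
> 3. Let $F(Z)$ be the average of $\operatorname{Sm}(T)$ over $\lfloor n/k\rfloor$ disjoint batches of scale rows. Compute $F(Z^\circ)$ likewise.
> 4. Reject if $F(Z)-F(Z^\circ)+{\rm Lap}(8\ell/\varepsilon)>c_1n\alpha^2$, where $c_1$ is a small absolute constant. Otherwise accept.

**Lemma 5.2 (Privacy).** *The statistic $F$ has sensitivity $2\ell$, and Algorithm 2 is $\varepsilon$-DP.*

*Proof.* By Lemma 3.1, changing a signed row moves $F$ by at most $2\ell$. Changing a scale row moves it by at most $2\log(1/\rho)/\lfloor n/k\rfloor$. This is a constant multiple of $\eta^2$ at most, so it is below $2\ell$ when $n/d$ is large. Since $f$ has sensitivity $1$, each stage is $\varepsilon/2$-DP. ∎

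In Lemmas 5.3–5.7 we assume $d_{\rm TV}(P,Q)\le2C_0\eta$, and $\mu_i,r_i$ refer to the distributions after the flips. Flipping does not increase the distance and shrinks $|\mu_i|$ by a factor of at most $2$. It increases $r_i$ by at most $1/d$ and ensures $r_i\ge1/(4d)$.

Any hybrid of a signed row is within total variation distance $4C_0\eta$ of a fully symmetrized row. To see this, note that both are within $2C_0\eta$ of the difference of two samples from $Q$, whose law is invariant under symmetrization.

Put $w_i=nr_i\min\{u_i^2,4\ell^2\}$, so that $w_i\le4L^2dr_i$.

**Lemma 5.3.** *For every fixed $W$, we have $\mathbb Ee^{10^6w_i}\le2$.*

*Proof.* We may assume $W$ is large. If $\hat r_i\ge r_i/2$, then $w_i\le2a^2\xi_i^2$, and this case contributes at most $3/2$. By a Chernoff bound, $\Pr[\hat r_i<r_i/2]\le e^{-kr_i/24}$. That case contributes at most $\exp\big(dr_i(4\cdot10^6L^2-C_1/24)\big)$, which is at most $1/2$ for large $C_1$. ∎

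Fix a column $i$ and a hybrid of the other columns. Define

$$h_j=\frac1\ell\sum_{i'\ne i}u_{i'}Z_{ji'},\qquad T^-=\ell\sum_j\sin h_j,\qquad U=\ell^2\sum_j(1-\cos h_j).$$

Write $\mathbf E$ and $\mathbf P$ for the experiment that draws the data and then draws a state from $\nu_{T^-}$. A subscript $\mu$ or $0$ gives the mean of the signed entries in column $i$.

The *environment* consists of the other columns, $W$, and $(\xi_{i'})_{i'\ne i}$. Since $T^-$ depends only on the environment, four objects are independent in this experiment: the environment, the signed part of column $i$, its scale part, and $\xi_i\sim\mathcal N(0,1)$.

Call the environment *good* if $W$ is large and $|T^-|,U\le\delta L^2d$. In a good environment, $\sum_j(1-\cos h_j)\le\delta n$.

**Lemma 5.4.** *We have $\mathbf Ee^{100|T^-|}\le e^{O(Ld)}$ and $\mathbf P[\text{not good}]\le e^{-\delta L^2d/2}$.*

*Proof.* Fix $u$. For a fully symmetrized row, $\mathbb E\sin h_j=0$ and

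$$\tfrac12\mathbb E\sin^2h_j\le\mathbb E(1-\cos h_j)=1-\prod_{i'\ne i}\Big(1-r_{i'}\big(1-\cos\tfrac{u_{i'}}\ell\big)\Big)\le\frac{\sum_{i'}w_{i'}}{2n\ell^2}.$$

Let $x$ be either $\ell\sin h_j$ or $\ell^2(1-\cos h_j)$, and let $|\lambda|\le1000$. Since $|\lambda x|\le1$, we get $\mathbb Ee^{\lambda x}\le1+10^6\sum_{i'}w_{i'}/n$.

Passing to the hybrid adds $O(\eta\ell)=O(Ld/n)$, because $e^{\lambda x}=1+O(\ell)$. Multiply over the rows and average over $u$ using Lemma 5.3. This gives

$$\mathbb E\pi(e^{\lambda T^-}),\ \mathbb E\pi(e^{\lambda U})\le2^de^{O(Ld)}.$$

By Lemma 3.2(b), both $\mathbf Ee^{100|T^-|}$ and $\mathbf Ee^U$ are at most $e^{O(Ld)}$. The same lemma and Markov's inequality give

$$\mathbf P[\text{not good}]\le e^{O(Ld)}\big(e^{-\delta L^2d}+\pi(W\text{ is not large})^{1/2}\big).$$

Take $L$ large and then, using (2), take $\rho$ small. ∎

We now drop the index $i$, except on $\xi_i$, and write $z$ for the signed part of the column. Its contribution to $T$ is

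$$\phi=T-T^-=\psi\sum_jz_j\cos h_j-\chi\sum_j|z_j|\sin h_j,$$

where $\psi=\ell\sin(u/\ell)$ and $\chi=\ell(1-\cos(u/\ell))$.

Given everything except $z$, this is a sum of independent terms, and the $j$th has magnitude at most $|z_j|\min\{|u|,2\ell\}$. Write $\bar\phi=\mathbb E_z\phi$. For $|\lambda|\le4$ we have

$$\log\mathbb E_ze^{\lambda\phi}\le\lambda\bar\phi+\lambda^2w,\qquad\Big|\bar\phi-\mu\psi\sum_j\cos h_j\Big|\le\frac{w|T^-|}{2L^2d}.\tag{4}$$

Set $t=\log\mathbb E_{\xi_i}e^\phi$ and $g=\operatorname{Sm}(T)-\operatorname{Sm}(T^-)$. Integrating out $\xi_i$ shows that $\operatorname{Sm}(T)=\operatorname{Sm}(T^-+t)$, so Lemma 3.2(a) applies to $g$ and $t$. In particular,

$$\mathbf Ee^{\pm g}\le\mathbf Ee^{\pm t}\le\mathbf Ee^{\pm\phi}.\tag{5}$$

By the symmetry of $\xi_i$, both $t$ and $g$ are unchanged under $z\mapsto-z$.

**Lemma 5.5.** *We have $\mathbf E_\mu e^{\pm4\phi}\le3e^{4n|\mu|\ell}$ and $\mathbf E_0e^{\pm4\phi}\le3$.*

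*Proof.* By (4),

$$\log\mathbb E_ze^{\pm4\phi}\le4n|\mu|\ell+w\Big(16+\frac{2|T^-|}{L^2d}\Big).$$

If $|T^-|\le L^2d$, the last term is at most $18w$, and $\mathbf Ee^{18w}\le2$ by Lemma 5.3. Otherwise it is at most $72|T^-|\le73|T^-|-L^2d$. By Lemma 5.4, the exponential of this has mean at most $1$ for large $L$. The same argument applies with $\mu=0$. ∎

Put $\kappa=n\mu^2/r$ and $\sigma=\min\{\kappa,n\eta|\mu|\}$. The next two lemmas show that the column contributes $\Omega(\sigma)$ to the signal.

**Lemma 5.6 (Strong columns).** *For a large enough absolute constant $B$, if $\kappa>B$ then $\mathbf E_\mu g-\mathbf E_0g=\Omega(\sigma)$.*

*Proof.* By symmetry, assume $\mu>0$. Put

$$c_2=a^2/8,\qquad u_0=c_2\min\{\mu/r,\eta\},\qquad I=[u_0/2,u_0],\qquad y=nru_0^2/a^2.$$

Then $n\mu u_0=c_2\sigma$ and $nru_0^2\le c_2^2\sigma$. Hence $y\le c_2\sigma/8$. Also $y=(c_2/a)^2\min\{\kappa,dr\}=\Omega(1)$.

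In a good environment and for $u\in I$, we have $\psi\sum_j\cos h_j\ge\frac34nu$. So (4) gives

$$\log\mathbb E_ze^{-\phi}\le-\tfrac38c_2\sigma+\tfrac32c_2^2\sigma\le-c_2\sigma/4.$$

By Jensen's inequality and the form of the Gaussian density,

$$e^{-t}\le\frac{\mathbb E_{\xi_i}[e^{-\phi}\mid u\in I]}{\Pr_{\xi_i}[u\in I]},\qquad\frac1{\Pr_{\xi_i}[u\in I]}\le6\sqrt{\frac r{y\hat r}}\;e^{y\hat r/(2r)}.$$

The variable $k\hat r-1$ is binomial. Hence $\mathbb E[r/\hat r]\le2$ and, since $y/(kr)\le1$, also $\mathbb Ee^{y\hat r/r}\le e^{1+2y}$. By Cauchy–Schwarz, good environments contribute $O(e^{y-c_2\sigma/4})=O(e^{-c_2\sigma/8})$ to $\mathbf E_\mu e^{-t}$.

Since $\mu\le2C_0\eta$, we have $n\mu\ell\le2C_0Ld$ and $\sigma\le2C_0d$. By Hölder's inequality and Lemmas 5.4 and 5.5, the other environments contribute at most $2e^{2C_0Ld-\delta L^2d/4}$. This is at most $e^{-\sigma}$ for large $L$.

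Now (5) gives

$$\mathbf E_\mu g\ge-\log\mathbf E_\mu e^{-g}\ge c_2\sigma/8-O(1),\qquad\mathbf E_0g\le\log\mathbf E_0e^\phi=O(1).$$

Finally, $\sigma=\min\{\kappa,\sqrt{\kappa dr}\}\ge\sqrt B/2$, so the $O(1)$ terms are absorbed when $B$ is large. ∎

**Lemma 5.7 (Weak columns).** *If $\kappa\le B$, then $\mathbf E_\mu g-\mathbf E_0g\ge a^2\kappa/8$.*

*Proof.* Let $S=\sum_jz_j$, and define the idealized quantities

$$u^*=\frac{a\xi_i}{\sqrt{nr}},\qquad\phi^*=u^*S,\qquad t^*=\log\mathbb E_{\xi_i}e^{\phi^*}=\frac{a^2S^2}{2nr}.$$

We have $\mathbf E_\mu t^*-\mathbf E_0t^*\ge a^2\kappa/4$. By Lemma 2.2, it suffices to prove

$$\big(\mathbf E_0(g-t^*)^2\big)^{1/2}\le a^2e^{-B/2}/8.\tag{6}$$

For the rest of the proof, $z$ has mean zero.

We first compare $\phi$ with $\phi^*$. Consider the event that the environment is good, $|\xi_i|\le\delta^{-1/4}$, and $|\hat r/r-1|\le2\delta$. It does not depend on $z$. For large $L$ and $C_1$, it fails with probability $O(\sqrt\delta)$, by Lemma 5.4, Chebyshev's inequality and $kr\ge C_1/4$.

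On this event, $nr(u^*)^2\le\delta^{-1/2}$ and $|u^*|/\ell\le2\delta^{-1/4}/L\le\delta$. Hence $\psi=(1+O(\delta))u^*$ and $\chi=O(\delta|u^*|)$. By (4), $\bar\phi=O(\sqrt\delta)$. Therefore

$$\mathbb E_z(\phi-\phi^*)^2\le\bar\phi^2+r\sum_j\big[(\psi\cos h_j-u^*)^2+\chi^2\big]=O(\sqrt\delta).$$

It follows that

$$\mathbf E_0\min\{1,(\phi-\phi^*)^2\}=O(\sqrt\delta).\tag{7}$$

Next, $e^{\phi^*-t^*}$ is a probability density relative to the law of $\xi_i$. Jensen's inequality therefore gives

$$e^{|t-t^*|}\le\mathbb E_{\xi_i}\big[e^{\phi^*-t^*}e^{|\phi-\phi^*|}\big].$$

Apply Lemma 3.2(a) with $x=t^*$. Using $t^*\ge0$ and $e^s-1\le\min\{1,s\}e^s$ for $s\ge0$, we obtain

$$\tfrac12(g-t^*)^2\le e^{|g-t^*|}-1\le\nu_{T^-}\big(e^{2|\phi^*|+|\phi|}\min\{1,|\phi-\phi^*|\}\big).$$

Let $\tau\ge1$. On the event $S^2\le\tau nr$, we have $\mathbb E_{\xi_i}e^{8|\phi^*|}\le2e^\tau$. By Hölder's inequality with exponents $4,4,2$, Lemma 5.5 and (7), this event contributes $O(e^\tau\delta^{1/4})$ to $\mathbf E_0(g-t^*)^2$.

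The complementary event has probability at most $1/\tau$. We have $\mathbf E_0g^4=O(1)$ by (5) and Lemma 5.5, and $\mathbf E_0(t^*)^4=O(1)$ because $nr\ge1$. So this event contributes $O(\tau^{-1/2})$.

Choosing $\tau$ large in terms of $B$, and then $\delta$ small, proves (6). ∎

*Proof of Theorem 5.1.* Privacy is Lemma 5.2. By Efron–Stein over the rows, with probability at least $0.9$ the two noisy statistics are within $O(\sqrt n+1/\varepsilon)$ and $O(\ell(\sqrt n+1/\varepsilon))$ of their respective means. For large $C$, these deviations are below $n\alpha/4$ and $c_1n\alpha^2$.

**Completeness.** If $P=Q$, the first mean is at most $C_0\sqrt{nd}$ and the second is $0$. The algorithm accepts.

**Soundness.** If $d_{\rm TV}(P,Q)\ge\max\{\alpha,2C_0\eta\}$, then $\mathbb Ef\ge C_0\sqrt{nd}+n\alpha/2$, and Stage 1 rejects.

Otherwise $\alpha\le d_{\rm TV}(P,Q)\le2C_0\eta$. Pass from $Z^\circ$ to $Z$ one column at a time. Lemmas 5.6, 5.7 and 2.1 give

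$$\mathbb EF(Z)-\mathbb EF(Z^\circ)=\Omega\Big(n\sum_i\min\Big\{\frac{\mu_i^2}{r_i},\eta|\mu_i|\Big\}\Big)=\Omega(n\alpha^2).$$

For small $c_1$ this is at least $2c_1n\alpha^2$, and Stage 2 rejects. ∎

*Proof of the upper bound in Theorem 1.1.* Let $C_*$ be the constant of Theorem 5.1, rounded up to an integer. Suppose $n\ge Cn^*$ with $C$ large.

If $n\ge2C_*d$, apply Theorem 5.1 with $\lfloor n/2\rfloor$ in place of $n$. Its hypothesis follows from the first, third and fourth terms of $n^*$.

Otherwise, append constant coordinates to reach dimension $d'=2C_*d$. Apply Theorem 4.1 with $n'=\lfloor n/3\rfloor$ and $m'=\lfloor\min\{m,d'\}/3\rfloor$. We have $n'\le m'\le d'$ and $d'^3/m'^2=O(D)$. The three terms of its hypothesis correspond to the first three terms of $n^*$. ∎

## 6 Lower Bounds

**Theorem 6.1.** *Let $m\ge n$. If an $(n,m,\alpha)$-tester is $\varepsilon$-DP with a public reference, then $n=\Omega(n^*)$.*

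We use the following result of Narayanan [Nar22, Theorems 1.6 and 1.9]. In our range of $\alpha$ and $\varepsilon$, any $\varepsilon$-DP algorithm that distinguishes the uniform distribution on $\{0,1\}^d$ from all product distributions $\alpha$-far from it needs

$$n=\Omega\Big(\frac{d^{1/2}}{\alpha^2}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}\Big).\tag{8}$$

This applies to our testers, since a uniform reference sample can be simulated. It proves Theorem 6.1 for $d<120$, so assume $d\ge120$. We also take $\alpha_0\le1/128$.

Let $\varphi(X,Y)$ be the probability that the tester accepts. Changing one row of $X$ moves $\varphi$ by at most $1-e^{-\varepsilon}\le\varepsilon$.

**Lemma 6.2 (Transport).** *For fixed $Y$, any $Q$, and any law $\mathcal R$ of $X$,*

$$|\mathbb E_{\mathcal R}\varphi-\mathbb E_{Q^n}\varphi|\le\min\{1,\varepsilon\sqrt n\}\sqrt{{\rm KL}(\mathcal R\,\|\,Q^n)/2}.$$

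*Proof.* Hoeffding's lemma and the bounded differences inequality give

$$\log\mathbb E_{Q^n}e^{\lambda(\varphi-\mathbb E_{Q^n}\varphi)}\le\lambda^2\min\{1,n\varepsilon^2\}/8.$$

By the variational formula for relative entropy, $\lambda(\mathbb E_{\mathcal R}\varphi-\mathbb E_{Q^n}\varphi)$ is at most this bound plus ${\rm KL}(\mathcal R\|Q^n)$. Optimize over $\lambda$. ∎

**The Construction.** Put $h=1/(2m)$ and $b=16\alpha/d$. Each coordinate is independently a *decoy* or *light*, with equal probability.

- A decoy has $p_i=q_i=h$.
- A light coordinate has $q_i=b$. Under the null, $p_i=b$. Under the alternative, $p_i$ is drawn independently and uniformly from $\{0,2b\}$.

Under the alternative, Chebyshev's inequality shows that with probability at least $1-12/d\ge0.9$, at least $d/8$ coordinates have $p_i=0$ and $q_i=b$. In that case,

$$d_{\rm TV}(P,Q)\ge1-(1-b)^{d/8}\ge1-e^{-2\alpha}\ge\alpha.$$

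A correct tester therefore has

$$\operatorname{Adv}:=\mathbb E_{\rm null}\varphi-\mathbb E_{\rm alt}\varphi\ge\tfrac23-\tfrac13-\tfrac1{10}>\tfrac15.\tag{9}$$

Write $B_s={\rm Ber}(s)^n$ and $R_s={\rm Ber}(s)^m$ for the laws of a column of $X$ and of $Y$ with bias $s$.

**Lemma 6.3.** *We have $\operatorname{Adv}=O(\varepsilon n^2\alpha^2/d)$.*

*Proof.* Let $N$ and $N'$ count the ones under $B_b$ and under $\frac12(B_0+B_{2b})$. They have equal means, so

$$\sum_{k\ge1}\big|\Pr[N\ge k]-\Pr[N'\ge k]\big|\le2\sum_{k\ge2}\big(\Pr[N\ge k]+\Pr[N'\ge k]\big).$$

The right side is at most $\mathbb EN(N-1)+\mathbb EN'(N'-1)\le3n^2b^2$. The left side equals $\mathbb E|N-N'|$ under the monotone coupling. Both laws are exchangeable, so the columns can be coupled to differ in exactly $|N-N'|$ entries.

Couple all light columns in this way, keeping $Q$, $Y$ and the decoy columns the same. In expectation at most $3dn^2b^2$ rows of $X$ differ, and each moves $\varphi$ by at most $\varepsilon$. ∎

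**Lemma 6.4 (Moving the signal to the decoys).** *If $n\le m\le d$, then*

$$\operatorname{Adv}=O\Big(\min\{1,\varepsilon\sqrt n\}\cdot\frac{n\alpha^2}{\sqrt D}\Big).$$

*Proof.* Let $\Delta=\frac12(B_0+B_{2b})-B_b$, a signed measure of total mass zero, and let $\omega(y)=R_b(y)/R_h(y)$. Under the alternative, one column $(x,y)$ of $(X,Y)$ has law

$$\tfrac12R_h(y)B_h(x)+\tfrac12R_b(y)\big(B_b(x)+\Delta(x)\big).$$

The same law can be written as

$$\tfrac12R_h(y)\big(B_h(x)+\omega(y)\Delta(x)\big)+\tfrac12R_b(y)B_b(x).\tag{10}$$

We check that $B_h+\omega(y)\Delta$ is a probability distribution. Since $b/h=32\alpha m/d\le1/4$, we have $\omega(y)\le(1-h)^{-m}\le2$. Convexity gives $\Delta(0)\ge0$. For $x\ne0$,

$$\Delta(x)\ge-B_b(x)\ge-\frac bh(1-h)^{-n}B_h(x)\ge-\tfrac12B_h(x).$$

By (10), we may generate data with the alternative law as follows. First draw $Q$ and $Y$ exactly as under the null. Then draw the columns of $X$ independently, each light column from $B_b$ and each decoy column from $B_h+\omega(y)\Delta$. Let $\mathcal R$ be the resulting law of $X$ given $(Q,Y)$. Under the null, the corresponding law is $Q^n$.

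Bounding relative entropy by the $\chi^2$ divergence in each column gives

$${\rm KL}(\mathcal R\,\|\,Q^n)\le4d\sum_x\frac{\Delta(x)^2}{B_h(x)}.$$

To evaluate the sum, use the identity

$$\sum_x\frac{B_s(x)B_{s'}(x)}{B_h(x)}=\Big(1+\frac{(s-h)(s'-h)}{h(1-h)}\Big)^n.$$

Expanding it yields

$$\sum_x\frac{\Delta(x)^2}{B_h(x)}=\sum_{k=0}^n\binom nk\frac{\gamma_k^2}{h^k(1-h)^k},\qquad\gamma_k=\frac{(-h)^k+(2b-h)^k}2-(b-h)^k.$$

Here $\gamma_0=\gamma_1=0$, and Taylor's theorem gives $|\gamma_k|\le\binom k2b^2h^{k-2}$. Since $2nh\le1$, the sum is at most

$$\frac{b^4}{h^4}\sum_{k\ge2}\binom k2^2\frac{(2nh)^k}{k!}=O\Big(\frac{n^2b^4}{h^2}\Big).$$

Thus ${\rm KL}(\mathcal R\|Q^n)=O(n^2m^2\alpha^4/d^3)=O(n^2\alpha^4/D)$ for every $(Q,Y)$. Apply Lemma 6.2 and average over $(Q,Y)$. ∎

*Proof of Theorem 6.1.* Lemma 6.3 and (9) give $n=\Omega(d^{1/2}/(\alpha\varepsilon^{1/2}))$. The bound (8) gives the last term of $n^*$, and it gives the other two terms when $m\ge d$. When $m<d$, Lemma 6.4 and (9) give

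$$n\alpha^2=\Omega(\sqrt D)\qquad\text{and}\qquad\varepsilon n^{3/2}\alpha^2=\Omega(\sqrt D).$$

These are the first and third terms of $n^*$. This completes the proof of Theorem 6.1, and with it that of Theorem 1.1. ∎

Two questions remain open. We do not know whether the bound of Theorem 1.1 can be attained in polynomial time. We have also not treated a public reference sample that is smaller than the private sample.

## References

[ADR18] M. Aliakbarpour, I. Diakonikolas, R. Rubinfeld. Differentially private identity and closeness testing of discrete distributions. ICML 2018.

[ASZ18] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS 2018.

[BBDS13] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.

[BFR+00] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White. Testing that distributions are close. FOCS 2000.

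[BG99] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 1999.

[BGKV21] A. Bhattacharyya, S. Gayen, S. Kandasamy, N. V. Vinodchandran. Testing product distributions: A closer look. arXiv:2012.14632.

[BV15] B. Bhattacharya, G. Valiant. Testing closeness with unequal sized samples. NIPS 2015.

[CD20] R. Cummings, D. Durfee. Individual sensitivity preprocessing for data privacy. SODA 2020.

[CDK17] B. Cai, C. Daskalakis, G. Kamath. Priv'IT: Private and sample efficient identity testing. ICML 2017.

[CDKS17] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing Bayesian networks. COLT 2017.

[CDVV14] S. O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA 2014.

[CKM+19] C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC 2019.

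[CKM+20] C. Canonne, G. Kamath, A. McMillan, J. Ullman, L. Zakynthinou. Private identity testing for high-dimensional distributions. NeurIPS 2020. arXiv:1905.11947.

[DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DP17] C. Daskalakis, Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. COLT 2017.

[Kim26] I. Kim. Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974.

[KNRS13] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[KS23] I. Kim, A. Schrab. Differentially private permutation tests: Applications to kernel methods. arXiv preprint, 2023.

[LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

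[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[Nar22] S. Narayanan. Private high-dimensional hypothesis testing. COLT 2022. arXiv:2203.01537.

[NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[Zha21] H. Zhang. Statistical inference in the differential privacy model. arXiv:2108.05000.
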